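\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage[small,compact]{titlesec}
\usepackage[margin=1in]{geometry}
\usepackage[onehalfspacing]{setspace}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1. }}{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\D}{\mathsf{D}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\Ha}{\mathbb{H}_{\alpha}}
\newcommand{\fl}[1]{\lfloor #1\rfloor}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{A short proof of weak convergence to derivatives of fractional Brownian motion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Johansen and Nielsen (2022) proved that a normalized Type~II fractional process and any finite number of its derivatives with respect to the memory parameter $d>1/2$ converge jointly to fractional Brownian motion and its derivatives. We give a short, self-contained proof under their conditions: the input is a short-memory linear process whose i.i.d.\ innovations have $q>\max\{2,2/(2d-1)\}$ moments. One summation by parts shows that the fractional filter converges on H\"older paths, locally uniformly in a complex memory parameter, and Cauchy's formula then gives all the derivatives. The proof uses neither a strong approximation nor an earlier fractional limit theorem. As an application, we show that $d$ can be replaced by any consistent estimator.
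\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $\pi_{0}(d)=1$ and $\pi_{n}(d)=d(d+1)\cdots(d+n-1)/n!$ be the coefficients of $(1-L)^{-d}$. For a sample of size $T$, the normalized fractional process of Type~II is
\begin{equation}
Z_{t}(d)=T^{1/2-d}\sum_{n=0}^{t-1}\pi_{n}(d)\xi_{t-n},\quad t=0,1,\dots,T,
\label{Z}
\end{equation}
with $Z_0(d)=0$. We take $d>1/2$ and let $\xi_{t}=\sum_{j=-\infty}^{\infty}C_{j}\varepsilon_{t-j}$ be a $p$-dimensional linear process with i.i.d.$(0,\Sigma)$ innovations. Section~\ref{sec:sums} states the summability and moment conditions, which are in force throughout.

Let $W$ be Brownian motion with variance $C(1)\Sigma C(1)'$, where $C(1)=\sum_{j}C_{j}$. Akonom and Gourieroux (1987), for ARMA input, and Marinucci and Robinson (2000), for linear input, established that
\begin{equation}
Z_{\fl{Tr}}(d)\Rightarrow W(r;d)=\Gamma(d)^{-1}\int_{0}^{r}(r-s)^{d-1}\dd W(s),\quad 0\leq r\leq1.
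\label{FCLT}
\end{equation}
The limit is Type~II fractional Brownian motion (fBm), and the convergence is in the Skorokhod space. Hualde (2012) obtained a companion result in which the integrand has an additional factor $\log(r-s)$. Motivated by inference in a multifractional cointegration model, Johansen and Nielsen (2022, Theorem~2) proved that (\ref{FCLT}) may be differentiated. That is, writing $\D_{d}^{m}$ for $m$-fold differentiation in $d$,
\begin{equation}
\D_{d}^{m}Z_{\fl{Tr}}(d)\Rightarrow\D_{d}^{m}W(r;d)=\int_{0}^{r}\D_{d}^{m}\big(\Gamma(d)^{-1}(r-s)^{d-1}\big)\dd W(s),
\label{JN}
\end{equation}
jointly for $m=0,\dots,M$ and any finite $M$.

Their proof first extends Hualde's result to every power of the logarithm. That step rests on a strong approximation, derived by Marinucci and Robinson (2000) from Einmahl (1989), and on a five-term decomposition with bounds adapted from Hualde (2012). They then solve a recursion for the derivatives of the coefficients by Fa\`a di Bruno's formula and find the limit of each resulting term.

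The present paper proves (\ref{JN}), including the case $m=0$, without any of these steps. The observation is that (\ref{Z}) is an entire function of $d$, and that for holomorphic functions locally uniform convergence implies convergence of all derivatives. It is therefore enough to treat the undifferentiated filter for complex $d$. On H\"older paths this takes one summation by parts and dominated convergence. No derivative of $\pi_{n}(d)$ is ever computed, and the only limit theorem needed is the convergence of the ordinary partial sums of $\xi_{t}$, which we also prove.

Several ingredients have a history. Weak convergence in H\"older norm is due to Lamperti (1962); see Juodis, Ra\v{c}kauskas, and Suquet (2009) for linear processes. The idea of combining it with the continuity of fractional operators is found in Hamadouche (2000) and in Horvath, Jacquier, and Muguruza (2019), who obtain fBm in this way for a fixed memory parameter. This is the closest earlier method. Our limit operator is Marchaud's form of the fractional derivative, and its approximation by binomial differences is the Gr\"unwald--Letnikov scheme; see Samko, Kilbas, and Marichev (1993, Sections~13 and~20). What we add is the use of a complex memory parameter, which makes (\ref{JN}) no harder than (\ref{FCLT}), and a direct treatment of the partial sums under the conditions of Johansen and Nielsen (2022).

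Section~\ref{sec:sums} deals with the partial sums and Section~\ref{sec:filter} with the filter. The two are combined in Section~\ref{sec:main} to prove (\ref{JN}). Section~\ref{sec:app} applies the argument to an estimated memory parameter, and Section~\ref{sec:conclusion} concludes.

\section{Weak convergence of the partial sums}
\label{sec:sums}

We write $|\cdot|$ for the Euclidean norm of a vector or matrix, $\|X\|_{q}=(E|X|^{q})^{1/q}$, and $K$ for a finite constant that may change from line to line.

\begin{assumption}
\label{assn:xi}
The process is $\xi_{t}=\sum_{j=-\infty}^{\infty}C_{j}\varepsilon_{t-j}$, where the non-random $p\times p$ matrices $C_{j}$ satisfy $\sum_{j=-\infty}^{\infty}|j|\,|C_{j}|^{2}<\infty$ and the limit $C(1)=\lim_{n\rightarrow\infty}\sum_{|j|\leq n}C_{j}$ exists.
\end{assumption}

\begin{assumption}
\label{assn:eps}
The memory parameter satisfies $d>1/2$. The $\varepsilon_{t}$ are i.i.d.\ with mean zero, variance matrix $\Sigma$, and $\|\varepsilon_{t}\|_{q}<\infty$ for some $q>\max\{2,2/(2d-1)\}$.
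\end{assumption}

These are the conditions of Johansen and Nielsen (2022), except that $C(1)$ and $\Sigma$ may be singular. Their summability condition is the same as ours, because
\[
\sum_{j\geq0}\sum_{k>j}(|C_{k}|^{2}+|C_{-k}|^{2})=\sum_{k=-\infty}^{\infty}|k|\,|C_{k}|^{2}.
\]
Assumption~\ref{assn:eps} says that $q>2$ and $d>1/2+1/q$, so we can fix $\alpha$ with
\begin{equation}
\max\{0,1-d\}<\alpha<1/2-1/q.
\label{alpha}
\end{equation}
Let $\Ha$ be the separable Banach space of functions $x:[0,1]\rightarrow\mathbb{R}^{p}$ with $x(0)=0$ and $|x(r)-x(s)|=o(|r-s|^{\alpha})$ uniformly as $|r-s|\rightarrow0$. Its norm is
\[
[x]_{\alpha}=\sup_{r\neq s}|x(r)-x(s)|/|r-s|^{\alpha}.
\]
We put $x(r)=0$ for $r<0$, which leaves this supremum unchanged.

Two classical facts are used in this section. First, the Marcinkiewicz--Zygmund inequality (e.g., Gut, 2013, Chapter~3) and Minkowski's inequality give, for non-random square summable matrices $A_{j}$,
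\begin{equation}
\Big\|\sum_{j}A_{j}\varepsilon_{j}\Big\|_{q}\leq K\Big(\sum_{j}|A_{j}|^{2}\Big)^{1/2}.
\label{MZ}
\end{equation}
The second is the criterion of Lamperti (1962). Suppose that random elements $X_{T}$ of $\Ha$, where $0<\alpha<1/2-1/q$, satisfy
\begin{equation}
\|X_{T}(r)-X_{T}(s)\|_{q}\leq K|r-s|^{1/2}\quad\text{for all }r,s,T,
\label{Kolm}
\end{equation}
and that their finite-dimensional distributions converge to those of $W$. Then $X_{T}\Rightarrow W$ in $\Ha$. Indeed, for $\alpha<\beta<1/2-1/q$, Kolmogorov's continuity estimate gives $[X_{T}]_{\beta}=O_{P}(1)$, and the sets $\{[x]_{\beta}\leq K\}$ are compact in $\Ha$.

Define $S_{n}=\sum_{t=1}^{n}\xi_{t}$, and let $W_{T}$ be the linear interpolation of $W_{T}(n/T)=T^{-1/2}S_{n}$, $n=0,\dots,T$.

\begin{lemma}
\label{lem:sums}
Under Assumptions~\ref{assn:xi}--\ref{assn:eps}, and with $\alpha$ as in (\ref{alpha}), $W_{T}\Rightarrow W$ in $\Ha$.
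\end{lemma}

\begin{proof}
Let $U_{n,j}=\sum_{t=1}^{n}\varepsilon_{t-j}$ and $a_{j}=|j|^{1/2}|C_{j}|$, so that $\sum_{j}a_{j}^{2}<\infty$. As in the proof of Fej\'er's Tauberian theorem, we cut the series at lag $n$:
\[
S_{n}-C(1)U_{n,0}=\sum_{|j|\leq n}C_{j}(U_{n,j}-U_{n,0})+\sum_{t=1}^{n}\sum_{|j|>n}C_{j}\varepsilon_{t-j}+\Big(\sum_{|j|\leq n}C_{j}-C(1)\Big)U_{n,0}.
\]
The difference $U_{n,j}-U_{n,0}$ is a signed sum of at most $2|j|$ distinct innovations. Also, $n|C_{j}|^{2}\leq a_{j}^{2}$ for $|j|>n$. Hence (\ref{MZ}) and the triangle inequality give
\begin{align}
&n^{-1/2}\|S_{n}-C(1)U_{n,0}\|_{q}\nonumber\\
&\quad\leq Kn^{-1/2}\sum_{|j|\leq n}a_{j}+K\Big(\sum_{|j|>n}a_{j}^{2}\Big)^{1/2}+K\Big|\sum_{|j|\leq n}C_{j}-C(1)\Big|\rightarrow0.
\label{approx}
\end{align}
For the first term, the Cauchy--Schwarz inequality gives the bound $Kn^{-1/2}\sum_{|j|\leq N}a_{j}+K(\sum_{|j|>N}a_{j}^{2})^{1/2}$ for every $N$, and we let $n\rightarrow\infty$ and then $N\rightarrow\infty$.

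By (\ref{approx}), $W_{T}(r)=T^{-1/2}C(1)U_{\fl{Tr},0}+o_{P}(1)$ for each $r$. The central limit theorem for i.i.d.\ vectors therefore gives the finite-dimensional convergence.

By (\ref{approx}) and (\ref{MZ}) we also have $\|S_{n}\|_{q}\leq Kn^{1/2}$. By stationarity, $W_{T}$ thus satisfies (\ref{Kolm}) when $r$ and $s$ are multiples of $1/T$. If $r$ and $s$ lie in the same grid interval, the left-hand side of (\ref{Kolm}) equals $T^{1/2}|r-s|\,\|\xi_{1}\|_{q}\leq K|r-s|^{1/2}$. Any increment is a sum of at most three increments of these two kinds. So (\ref{Kolm}) holds for all $r,s$, and Lamperti's criterion applies.
\end{proof}

\section{Convergence of the fractional filter for a complex parameter}
\label{sec:filter}

This section involves no probability. For $x\in\Ha$, $r\in[0,1]$, and $z\in\mathbb{C}$, let $r_{T}=\fl{Tr}/T$ and define
\begin{equation}
F_{T}x(r;z)=T^{1-z}\sum_{n=0}^{T}\pi_{n}(z)\Big(x\Big(r_{T}-\frac{n}{T}\Big)-x\Big(r_{T}-\frac{n+1}{T}\Big)\Big).
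\label{FT}
\end{equation}
This is entire in $z$. The terms with $n\geq\fl{Tr}$ vanish, so that
\begin{equation}
Z_{\fl{Tr}}(z)=F_{T}W_{T}(r;z).
\label{ZF}
\end{equation}
On the half-plane $G=\{z\in\mathbb{C}:\re z>1-\alpha\}$, which contains $d$ by (\ref{alpha}), we define
\begin{equation}
Fx(r;z)=\frac{x(r)}{\Gamma(z)}+\int_{0}^{1}\frac{u^{z-2}}{\Gamma(z-1)}\big(x(r-u)-x(r)\big)\dd u.
\label{F}
\end{equation}
The integral exists because $|x(r-u)-x(r)|\leq[x]_{\alpha}u^{\alpha}$ and $1/\Gamma$ is entire.

We need two properties of the fractional coefficients. One is Pascal's rule, $\pi_{n}(z)-\pi_{n-1}(z)=\pi_{n}(z-1)$. The other is the product formula for the Gamma function,
\begin{equation}
g_{n}(z)=n^{1-z}\pi_{n}(z)=zn^{-z}\prod_{k=1}^{n-1}(1+z/k)\rightarrow1/\Gamma(z),
\label{Gauss}
\end{equation}
which holds uniformly on compact subsets of $\mathbb{C}$; see Ahlfors (1979, Chapter~5).

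\begin{lemma}
\label{lem:filter}
Let $x_{T}\rightarrow x$ in $\Ha$. Then $Fx(r;z)$ is holomorphic in $z\in G$. For every $m\geq0$, the derivative $\D_{z}^{m}Fx(r;z)$ is continuous in $(r,z)$, and for every compact $B\subset G$,
\begin{equation}
\sup_{0\leq r\leq1,\,z\in B}\big|\D_{z}^{m}F_{T}x_{T}(r;z)-\D_{z}^{m}Fx(r;z)\big|\rightarrow0.
\label{unif}
\end{equation}
\end{lemma}

\begin{proof}
Put $y_{n}=x_{T}(r_{T}-n/T)-x_{T}(r_{T})$, so that $y_{0}=0$ and $y_{T+1}=-x_{T}(r_{T})$. Summation by parts gives
\[
\sum_{n=0}^{T}\pi_{n}(z)(y_{n}-y_{n+1})=\pi_{T}(z)x_{T}(r_{T})+\sum_{n=1}^{T}\pi_{n}(z-1)y_{n}.
\]
We multiply by $T^{1-z}$ and use $T^{1-z}\pi_{n}(z-1)=T^{-1}g_{n}(z-1)(n/T)^{z-2}$. With $u_{T}=\lceil Tu\rceil/T$, the result is
\begin{equation}
F_{T}x_{T}(r;z)=g_{T}(z)x_{T}(r_{T})+\int_{0}^{1}g_{\lceil Tu\rceil}(z-1)u_{T}^{z-2}\big(x_{T}(r_{T}-u_{T})-x_{T}(r_{T})\big)\dd u.
\label{parts}
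\end{equation}

Now compare (\ref{parts}) with (\ref{F}). We have (\ref{Gauss}), $x_{T}\rightarrow x$ uniformly, and $x$ is uniformly continuous. Hence the first term converges uniformly in $(r,z)\in[0,1]\times B$, and so does the integrand for each fixed $u>0$. Choose $\delta\in(0,1]$ such that $\re z\geq1-\alpha+\delta$ on $B$. Because $u\leq u_{T}\leq1$, the integrand in (\ref{parts}) is bounded by
\[
K[x_{T}]_{\alpha}u_{T}^{\re z-2+\alpha}\leq Ku_{T}^{\delta-1}\leq Ku^{\delta-1}.
\]
This integrable bound also holds for the integrand in (\ref{F}). Dominated convergence, applied to the supremum over $(r,z)$ of the difference between the two integrands, proves (\ref{unif}) for $m=0$. The same bound shows that $Fx$ is continuous in $(r,z)$.

As a locally uniform limit of entire functions, $Fx(r;\cdot)$ is holomorphic on $G$. Choose $\rho>0$ such that the closed $\rho$-neighbourhood $B'$ of $B$ lies in $G$. For $f$ holomorphic on $G$ and $z\in B$, Cauchy's formula states that
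\begin{equation}
\D_{z}^{m}f(z)=\frac{m!}{2\pi i}\oint_{|w-z|=\rho}\frac{f(w)}{(w-z)^{m+1}}\dd w.
\label{Cauchy}
\end{equation}
Thus the supremum in (\ref{unif}) is at most $m!\rho^{-m}$ times the corresponding supremum for $m=0$ over $B'$, which tends to zero. Formula (\ref{Cauchy}) also carries the continuity of $Fx$ over to its derivatives.
\end{proof}

\section{Weak convergence of the derivatives}
\label{sec:main}

We combine the two lemmas by means of the extended mapping theorem (Kallenberg, 2002, Theorem~4.27). It states that, for measurable maps $h_{T},h$ between metric spaces, $X_{T}\Rightarrow X$ implies $h_{T}(X_{T})\Rightarrow h(X)$, provided $h_{T}(x_{T})\rightarrow h(x)$ whenever $x_{T}\rightarrow x$ and $x$ belongs to a given set that contains $X$ almost surely.

To identify the limit we use Fubini's theorem for Wiener integrals. For non-random measurable $f$,
\begin{equation}
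\int\!\!\int_{0}^{r}f(v,s)\dd W(s)\,\dd v=\int_{0}^{r}\!\!\int f(v,s)\dd v\,\dd W(s)\ \text{ a.s.}\quad\text{if }\int\|f(v,\cdot)\|_{L^{2}[0,r]}\dd v<\infty.
\label{Fubini}
\end{equation}
This holds because the Wiener integral is a bounded linear map on $L^{2}[0,r]$.

\begin{theorem}
\label{thm:main}
Let Assumptions~\ref{assn:xi}--\ref{assn:eps} hold and let $M\geq0$ be an integer. Then
\[
\big(\D_{d}^{m}Z_{\fl{Tr}}(d)\big)_{m=0}^{M}\Rightarrow\big(\D_{d}^{m}W(r;d)\big)_{m=0}^{M}
\]
in the Skorokhod space of $\mathbb{R}^{p(M+1)}$-valued functions on $[0,1]$. The limit is a continuous version of the Wiener integrals in (\ref{JN}).
\end{theorem}

\begin{proof}
Define maps from $\Ha$ to the Skorokhod space by
\[
h_{T}(x)=\big(\D_{d}^{m}F_{T}x(\cdot\,;d)\big)_{m=0}^{M},\qquad h(x)=\big(\D_{d}^{m}Fx(\cdot\,;d)\big)_{m=0}^{M}.
\]
Each $h_{T}$ is continuous, since $h_{T}(x)$ is a step function whose values are linear in $x(1/T),\dots,x(1)$. By Lemma~\ref{lem:filter}, $h_{T}(x_{T})\rightarrow h(x)$ uniformly on $[0,1]$ whenever $x_{T}\rightarrow x$. In particular, $h$ is measurable. Lemma~\ref{lem:sums} and the extended mapping theorem give $h_{T}(W_{T})\Rightarrow h(W)$. By (\ref{ZF}), $h_{T}(W_{T})$ is the process on the left-hand side of the theorem, and by Lemma~\ref{lem:filter}, $h(W)$ has continuous paths.

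It remains to identify $h(W)$. Fix $r\in[0,1]$ and $z\in G$, so that $\re z>1/2$. We insert $W(r-u)-W(r)=-\int_{0}^{r}1_{\{u>r-s\}}\dd W(s)$ into (\ref{F}). Since $\int_{0}^{1}u^{\re z-2}u^{1/2}\dd u<\infty$, we may apply (\ref{Fubini}), and we find that almost surely
\[
FW(r;z)=\frac{1}{\Gamma(z)}\int_{0}^{r}\Big(1-\int_{r-s}^{1}(z-1)u^{z-2}\dd u\Big)\dd W(s)=\int_{0}^{r}\frac{(r-s)^{z-1}}{\Gamma(z)}\dd W(s).
\]
The last integrand is bounded in $L^{2}[0,r]$ as $z$ runs over a small circle around $d$. So (\ref{Fubini}) also applies to the contour integral (\ref{Cauchy}), and gives
\[
\D_{d}^{m}FW(r;d)=\int_{0}^{r}\D_{d}^{m}\big(\Gamma(d)^{-1}(r-s)^{d-1}\big)\dd W(s)\quad\text{a.s.}
\]
This is the limit in (\ref{JN}).
\end{proof}

\section{Application to an estimated memory parameter}
\label{sec:app}

In statistical work, derivatives are often evaluated at an estimate, or at an intermediate point in a Taylor expansion. The uniformity in Lemma~\ref{lem:filter} covers this situation without any condition on the rate of convergence.

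\begin{corollary}
\label{cor:est}
Let Assumptions~\ref{assn:xi}--\ref{assn:eps} hold, and let $\hat{d}_{T}$ be real random variables with $\hat{d}_{T}\overset{P}{\rightarrow}d$. Then, for every integer $M\geq0$,
\[
\big(\D_{z}^{m}Z_{\fl{Tr}}(z)|_{z=\hat{d}_{T}}\big)_{m=0}^{M}\Rightarrow\big(\D_{d}^{m}W(r;d)\big)_{m=0}^{M}.
\]
\end{corollary}

\begin{proof}
Because $d$ is a constant, $(W_{T},\hat{d}_{T})\Rightarrow(W,d)$ in $\Ha\times\mathbb{R}$. If $(x_{T},d_{T})\rightarrow(x,d)$, Lemma~\ref{lem:filter} shows that $\D_{z}^{m}F_{T}x_{T}(r;d_{T})\rightarrow\D_{z}^{m}Fx(r;d)$ uniformly in $r$. The extended mapping theorem then gives the limit $h(W)$ of Theorem~\ref{thm:main}.
\end{proof}

Note that $\hat{d}_{T}$ here replaces $d$ both in the coefficients of (\ref{Z}) and in the normalization.

\section{Concluding remarks}
\label{sec:conclusion}

The linear structure of $\xi_{t}$ and the moment condition enter only through Lemma~\ref{lem:sums}. Theorem~\ref{thm:main} and Corollary~\ref{cor:est} therefore hold for any input whose interpolated partial sums converge weakly to Brownian motion in $\Ha$, for some $\alpha$ with $\max\{0,1-d\}<\alpha<1/2$.

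The result of Hualde (2012), from which the earlier proof starts, is now a consequence. Johansen and Nielsen (2022, Section~2) observe that his process equals
\[
\D_{d}Z_{\fl{Tr}}(d)+\Big(\log T-\sum_{k=0}^{T}(k+d)^{-1}\Big)Z_{\fl{Tr}}(d),
\]
and the factor in parentheses tends to $\Gamma'(d)/\Gamma(d)$. Under Assumptions~\ref{assn:xi}--\ref{assn:eps}, Theorem~\ref{thm:main} with $M=1$ thus gives his limit, $\Gamma(d)^{-1}\int_{0}^{r}\log(r-s)(r-s)^{d-1}\dd W(s)$.

\section*{References}

\begin{enumerate}
\setlength{\itemsep}{1pt}
\setlength{\parskip}{0pt}

\item Ahlfors, L.V.\ (1979). \emph{Complex Analysis}, 3rd ed. New York: McGraw-Hill.

\item Akonom, J., and Gourieroux, C.\ (1987). A functional central limit theorem for fractional processes. Technical report 8801, CEPREMAP, Paris.

\item Einmahl, U.\ (1989). Extensions of results of Koml\'os, Major, and Tusn\'ady to the multivariate case. \emph{Journal of Multivariate Analysis} 28, 20--68.

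\item Gut, A.\ (2013). \emph{Probability: A Graduate Course}, 2nd ed. New York: Springer.

\item Hamadouche, D.\ (2000). Invariance principles in H\"older spaces. \emph{Portugaliae Mathematica} 57, 127--151.

\item Horvath, B., Jacquier, A., and Muguruza, A.\ (2019). Functional central limit theorems for rough volatility. arXiv:1711.03078, version of May 2019 (later versions with A.\ S\o jmark).

\item Hualde, J.\ (2012). Weak convergence to a modified fractional Brownian motion. \emph{Journal of Time Series Analysis} 33, 519--529.

\item Johansen, S., and Nielsen, M.\O.\ (2022). Weak convergence to derivatives of fractional Brownian motion. arXiv preprint, August 2022.

\item Juodis, M., Ra\v{c}kauskas, A., and Suquet, C.\ (2009). H\"olderian invariance principle for linear processes. \emph{ALEA} 5, 47--64.

\item Kallenberg, O.\ (2002). \emph{Foundations of Modern Probability}, 2nd ed. New York: Springer.

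\item Lamperti, J.\ (1962). On convergence of stochastic processes. \emph{Transactions of the American Mathematical Society} 104, 430--435.

\item Marinucci, D., and Robinson, P.M.\ (2000). Weak convergence of multivariate fractional processes. \emph{Stochastic Processes and their Applications} 86, 103--120.

\item Samko, S.G., Kilbas, A.A., and Marichev, O.I.\ (1993). \emph{Fractional Integrals and Derivatives: Theory and Applications}. Yverdon: Gordon and Breach.
\end{enumerate}

\end{document}
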